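\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{Community Detection with Colored Edges:\\ The Success Probability Below the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the decay rate of the optimal probability of exact community recovery below the recovery threshold. There are $n$ vertices in a fixed number of equal communities. Each pair carries a color, drawn from $P$ inside a community and from $Q$ otherwise. The laws $P$ and $Q$ are arbitrary and may depend on $n$. Let $\lambda/n$ be the least error probability for classifying one new vertex when the communities are known. We prove that the maximum likelihood (ML) estimator succeeds with probability $\exp(-(1+o(1))\lambda)$ whenever $1\ll\lambda\ll n$, and that a polynomial-time estimator attains the same exponent. For two communities with color probabilities $\alpha_i\log n/n$ and $\beta_i\log n/n$, Ryu and Chung showed that the success probability does not tend to one if $D=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2<2$. We show that for every $0<D<2$ it equals $\exp(-(\kappa+o(1))n^{1-D/2}/\sqrt{\log n})$, with an explicit constant $\kappa$.
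\end{abstract}

\section{Introduction}

Community detection asks for a hidden partition of a set of vertices, given noisy observations on pairs. In the stochastic block model (SBM), the possibility of recovering the whole partition changes at a sharp threshold. Here we ask how likely recovery is on the wrong side of that threshold. In channel coding, the answer to this question is the strong converse exponent \cite{Arimoto,DK}.

For uncolored edges, the threshold was found in \cite{ABH,MNS} for two communities and in \cite{AS} in general. The criterion in \cite{MNS} is necessary and sufficient for all edge probabilities. Ryu and Chung \cite{RC} treated two communities and $m$ colors, where color $i$ has probability $\alpha_i\log n/n$ inside a community and $\beta_i\log n/n$ across. With $D=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$, they proved that the ML failure probability tends to zero if $D>2$ and does not if $D<2$. Jog and Loh \cite{JL} obtained this threshold for $k$ equal communities. Thresholds and optimal misclassification exponents are now known for general labeled models \cite{YP}, for real weights \cite{XJL}, and for arbitrary color spaces \cite{ADL}. For uncolored edges, the misclassification rate is known up to constant factors \cite{ZL,Zhou}. For two communities with Gaussian weights, Esposito \cite{Esposito} recently gave finite-sample bounds on the success probability and a strong converse. To our knowledge, the exponent of the optimal success probability throughout the subthreshold regime has not been determined before, even for $m=1$.

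Our model is the following. Fix $k\ge2$ and let $V$ be a set of $n=kN$ vertices. The labeling $\sigma:V\to\{1,\dots,k\}$ is uniform among the \emph{balanced} labelings, those whose classes $A_1,\dots,A_k$ all have size $N$. Given $\sigma$, the colors $Y_{uv}$ of the pairs are independent, with law $P$ if $\sigma_u=\sigma_v$ and law $Q$ otherwise. Here $P$ and $Q$ are known probability measures on any measurable space, and the absence of an edge counts as a color. Let $P_c$ be the largest probability with which an estimator can output the partition $\{A_1,\dots,A_k\}$.

In the \emph{one-vertex test of size $r$}, a vertex has a uniform unknown label, and we see the colors joining it to $r$ known members of each community. Let $\eps_r$ be the least error probability of this test, and put
\[
\eps=\eps_N,\qquad \lambda=n\eps .
\]
We prove that, for constants $c,C>0$ and $n_0$ depending only on $k$, all $n\ge n_0$ and all $P,Q$,
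\begin{equation}\label{eq:main}
\bigl|\log P_c+\lambda\bigr|\le C\eps^{c}\lambda+C\log(2+\lambda).
\end{equation}
This identifies the exponent whenever $\lambda\to\infty$ and $\eps\to0$. The condition $\eps\to0$ is the one under which all but $o(n)$ vertices can be classified (compare Lemma \ref{lem:test} with \cite{ADL}). We do not determine the exponent when $\eps$ stays bounded away from zero, and we do not optimize $c$.

The value $e^{-\lambda}$ is what $n$ independent tests would give. However, the additive error of a Poisson approximation is far larger than $e^{-\lambda}$. Each color also enters two tests, so a direct use of H\"older's inequality gives only $e^{-\lambda/2}$. Finally, passing all the tests is neither necessary nor sufficient for the success of ML.

Section II describes the ML rule and the one-vertex test. In Section III, Theorem 1 gives the lower bound on $P_c$ and Theorem 2 gives the upper bound. Two corollaries follow, one of which is the explicit formula for the model of \cite{RC}. Two calculations are left to the Appendix.

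\section{Maximum Likelihood Estimator on the Colored SBM}

Let $p,q$ be the densities of $P,Q$ with respect to $\nu=(P+Q)/2$, and let $\ell=\log(p/q)$. Define $X_{uv}=\ell(Y_{uv})$ for an \emph{inner} pair ($\sigma_u=\sigma_v$) and $X_{uv}=-\ell(Y_{uv})$ for a \emph{cross} pair. Given $\sigma$, these variables are independent and take values in $(-\infty,\infty]$. Write $X(v,S)=\sum_{u\in S}X_{uv}$. For any labeling $\tau$,
\begin{equation}\label{eq:lik}
\frac{\text{likelihood of }\tau}{\text{likelihood of }\sigma}=\exp\Bigl(-\sum X_{uv}\Bigr),
\end{equation}
where the sum is over the pairs that are inner for exactly one of $\sigma$ and $\tau$. The prior is uniform, so maximizing the likelihood over balanced labelings attains $P_c$.

In the one-vertex test we also use ML, breaking ties by an independent uniform ordering of the labels. Its error probability is $\eps_r$ under every label. The log-likelihood ratio of the true label against a given wrong label has the law of $L_r$, a sum of $r$ inner and $r$ cross variables, all independent. Put
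\[
\omega_r=\Pr(L_r<0)+\tfrac12\Pr(L_r=0),\qquad M(t)=\int_{pq>0}\sqrt{pq}\,e^{\mathrm it\ell}\,d\nu,\qquad \rho=M(0),\qquad d=2N\log(1/\rho).
\]
From now on, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

\begin{lem}\label{lem:test}
(a) We have $\omega_r\le\eps_r\le(k-1)\omega_r$ and $\displaystyle\omega_r=\frac1\pi\int_{\mathbb R}\frac{|M(t)|^{2r}}{1+4t^2}\,dt$.

(b) We have $\eps\le ke^{-d}$. If $\rho>0$, then $\eps\ge c\,e^{-d}\bigl(1+2N(1-\rho)/\rho\bigr)^{-1/2}\ge c\,e^{-3d/2}$.

(c) Suppose the test of size $r$ receives a conditionally independent extra observation, with density $f_a$ under label $a$. Then every rule has average error at least $\eps_r\int\min_af_a$. In particular, $\eps\ge(1-k\sqrt{2sd/N})\,\eps_{N-s}$ for $0\le s\le N$.
\end{lem}

\begin{IEEEproof}
(a) Each wrong label beats the true one with probability $\omega_r$, which gives the inequalities. Let $f,f'$ be the densities of $P^{r}\otimes Q^{r}$ and $Q^{r}\otimes P^{r}$. Then $2\omega_r=\int\min(f,f')=\int\sqrt{ff'}\,e^{-|\log(f/f')|/2}$. Substitute $e^{-|x|/2}=\frac2\pi\int e^{\mathrm itx}(1+4t^2)^{-1}dt$ and use $M(t)M(-t)=|M(t)|^2$.

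(b) The upper bound follows from $|M|\le\rho$. Since $(\sqrt p-\sqrt q)^2=4\sqrt{pq}\sinh^2(\ell/4)$ where $pq>0$, we have $\int_{pq>0}\sqrt{pq}\,\ell^2d\nu\le8(1-\rho)$. Hence $|M(t)|\ge\rho-4t^2(1-\rho)$. So $|M(t)|^{2N}\ge e^{-d}/2$ when $t^2\le(8+16N(1-\rho)/\rho)^{-1}$, and (a) gives the first lower bound. The second follows from $1+2N(1-\rho)/\rho\le\rho^{-2N}$.

(c) Let $\theta=\int\min_af_a$. The extra observation can be generated so that, on an independent event of probability $\theta$, its law does not depend on the label. On that event the error is at least $\eps_r$. Now let the extra observation be $s$ more colors per community. Any two of the $f_a$ are then at total variation distance at most $\sqrt{1-\rho^{4s}}\le\sqrt{2sd/N}$, and $1-\theta\le\sum_a\int(f_1-f_a)^+$.
\end{IEEEproof}

The next lemma is used in both directions. It shows that, as long as a fixed fraction of the colors at a vertex is hidden, the conditional error probability has second moment much smaller than $\eps$.

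\begin{lem}\label{lem:mom}
Let $\rho\ge5/6$. Then $\E e^{-L_r}\le1$, $\E e^{-L_r/2}=\rho^{2r}$ and $\E e^{-L_r/4}\le\rho^{5r/4}$. Let $H$ be the sum of some of the $2r$ terms of $L_r$, and suppose the other terms include at least $r'$ of each kind. Let $\zeta$ be independent of all the terms, with $\E e^{-\zeta/2}\le1$. Then
\begin{equation}\label{eq:second}
\E\bigl[\Pr(L_r+\zeta\le t\mid H)^2\bigr]\le e^{t/2}\rho^{\,2r+r'/2}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Each term $X$ satisfies $\E e^{-X}\le1$ and $\E e^{-X/2}=\rho$. Expanding $(p^{1/4}-q^{1/4})^4\ge0$ gives
\[
\tfrac12\int\bigl(p^{3/4}q^{1/4}+p^{1/4}q^{3/4}\bigr)d\nu\le1-\tfrac34(1-\rho).
\]
By the AM--GM inequality, $\E e^{-L_1/4}\le e^{-3(1-\rho)/2}$. This is at most $\rho^{5/4}$, because $\log(1/\rho)\le(1-\rho)/\rho\le\frac65(1-\rho)$.

Let $Z$ be the sum of the $z$ terms not in $H$. Apply the last bound to $r'$ pairs of them, and $\E e^{-X/4}\le\rho^{1/2}$ to the rest. This gives $\E e^{-(Z+\zeta)/4}\le\rho^{z/2+r'/4}$. So the conditional probability in \eqref{eq:second} is at most $e^{(t-H)/4}\rho^{z/2+r'/4}$. Square this and use $\E e^{-H/2}=\rho^{2r-z}$.
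\end{IEEEproof}

\section{Limit on the Success Probability}

Both proofs reduce to the range
\begin{equation}\label{eq:range}
d_0\le d\le3\log n ,
\end{equation}
where $d_0$ is a sufficiently large constant depending on $k$. Constants in estimates made within this range do not depend on $d_0$. In this range $n$ is large, $\rho\ge0.99$, and $0.99d\le2N(1-\rho)\le d$. Lemma \ref{lem:test}(b) then gives
\begin{equation}\label{eq:eps}
e^{-d}/d\le\eps\le ke^{-d}.
\end{equation}
We will use the Chernoff bound in this form: a sum of independent indicators with mean at most $y$ is at least $x$ with probability at most $(ey/x)^x$.

\subsection{Achievability Proof}

\begin{thm}\label{thm:ach}
For all $n\ge n_0(k)$ and all $P,Q$, there is a randomized polynomial-time estimator that recovers the partition with probability at least
\[
\exp\bigl(-(1+C\eps^c)\lambda-1/n\bigr).
\]
The same bound therefore holds for $P_c$.
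\end{thm}

For the running time, we assume that $p$ and $q$ can be evaluated at the observed colors, and that $\rho$ and the number $\gamma$ below are given.

Refining a rough estimate on held-out data is a standard scheme \cite{MNS,AS,GMZZ}. The difficulty here is that we need all $n$ refinements to be correct at once, which is a rare event. We first label most vertices by a rule that may abstain, in the spirit of Forney's erasure decoding \cite{Forney}. This rule makes so few mistakes that we can afford to guess them. The remaining decisions are then conditionally independent.

Put $w=(p-q)/2\in[-1,1]$, $\gamma=\int w^2d\nu$ and $g=2N\gamma$. Since $\rho=\int\sqrt{1-w^2}\,d\nu\ge1-\gamma$, we have $g\ge0.99d$ in the range \eqref{eq:range}. Let $W_{uv}=w(Y_{uv})$. Let $W'_{uv}=W_{uv}$ for inner pairs and $W'_{uv}=-W_{uv}$ for cross pairs. We have $p=1+w$, $q=1-w$ and $\int w\,d\nu=0$. Also $(1+x)e^{-x}\le1-x^2/4$ and $e^x\le1+x+x^2$ on $[-1,1]$. Hence, for both kinds of pairs,
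\begin{equation}\label{eq:W}
\E W'=\gamma,\qquad \E W'^2\le2\gamma,\qquad \E e^{-W'}\le e^{-\gamma/4},\qquad \E e^{W'}\le e^{3\gamma}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Assume \eqref{eq:range} until the last paragraph. The rough estimate comes from the following lemma. It is proved in Appendix A by the method of Gu\'edon and Vershynin \cite{GV}.

\begin{lem}\label{lem:rough}
Fix $\sigma$, and let $S\subseteq V$ contain at least $0.009N$ vertices of each community. There is a polynomial-time procedure that reads only the colors inside $S$ and, with probability at least $1-e^{-n}$, labels all but $Cn/\sqrt d$ vertices of $S$ correctly, up to a permutation of the labels.
\end{lem}

Fix a partition of $V$ into blocks $V_1,\dots,V_{100}$ whose sizes differ by at most one. Group the blocks in pairs, and write $V_{j'}$ for the partner of $V_j$. A pair of vertices is \emph{reserved} if it joins two partner blocks. Put $\eta=e^{-d/4000}$ and $s=\lfloor\eta N\rfloor+1\le2\eta N$. The estimator has four steps.

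\begin{enumerate}
\item Apply Lemma \ref{lem:rough} to each block and to $V$. Permute the labels in each block to agree best with the estimate on $V$. The block estimates together form a labeling $\tilde\sigma$.
\item For all $i,j$, every $u\in V_j$ and every label $a$, compute
\[
R^i_{u,a}=\sum_{x\notin V_i\cup V_j\cup V_{j'},\ \tilde\sigma_x=a}W_{ux}.
\]
Call $u$ an \emph{$i$-anchor with label $a$} if $R^i_{u,a}-R^i_{u,b}\ge0.9g$ for all $b\ne a$. Let $U_i$ be the set of $i$-anchors, and let $U=\bigcup_iU_i$.
\item Select each vertex independently with probability $e^{-2d}$. Give each selected vertex a uniformly random label. This label is its output and replaces all of its anchor labels. Every other vertex of $U$ outputs its anchor label for the least possible $i$.
\item For each remaining $v\in V_i$, take the first $N-s$ vertices of each label in $U_i$, and output the result of the one-vertex test against them. If there are too few such vertices, output a uniformly random label.
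\end{enumerate}

By Hoeffding's inequality for sampling without replacement, with probability $1-Ce^{-cn}$ every block contains between $0.009N$ and $0.011N$ vertices of every community. Fix such a $\sigma$.

We analyze an ideal version of the estimator, in which Step 1 permutes the labels of each block to agree best with $\sigma$. If all $101$ runs of Lemma \ref{lem:rough} succeed, the real and ideal $\tilde\sigma$ differ by one global permutation. Steps 2--4 treat the labels symmetrically, so the two success probabilities differ by at most $101e^{-n}$.

Let $\cF$ be generated by the colors of the unreserved pairs. In the ideal version, $\tilde\sigma$ on a block depends only on the colors inside that block. This has two consequences. First, the anchors and their labels from Step 2 are $\cF$-measurable. Second, for $v\in V_i$, the set $U_i\setminus\{v\}$ does not depend on any color at $v$.

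\begin{lem}\label{lem:anchor}
For all $i$ and $u$, the probability that $u$ is an $i$-anchor with a wrong label is at most $2e^{-1.1d}$. Also $\Pr(|V\setminus U_i|>\eta N)\le e^{-2d}$.
\end{lem}

\begin{IEEEproof}
Condition on the colors inside the blocks. Except with probability $100e^{-n}$, the labeling $\tilde\sigma$ has at most $Cn/\sqrt d$ errors, and we assume this. Let $a=\sigma_u$, $b\ne a$ and $R=R^i_{u,a}-R^i_{u,b}$. Then $R$ is a sum of at most $2N$ independent terms $\pm W'_{ux}$. Every correctly labeled $x$ in the sum has a plus sign. So at least $1.92N$ signs are plus, and at most $Cn/\sqrt d$ are minus. By \eqref{eq:W},
\[
\E e^{-R}\le e^{-0.23g},\qquad \E R\ge0.95g,\qquad \operatorname{Var}R\le2g .
\]
A wrong anchor label requires $R\le-0.9g$ for some $b$. This has probability at most $ke^{-1.13g}\le e^{-1.1d}$.

Bernstein's inequality gives $\Pr(R<0.9g)\le e^{-g/1700}$, so $\Pr(u\notin U_i)\le ke^{-g/1700}\le\eta^2$. These events are independent as $u$ ranges over one block $V_j$. By the Chernoff bound, $|V_j\setminus U_i|\ge\eta N/100$ has probability at most $e^{-\eta N/100}$. Finally, $100e^{-n}+100e^{-\eta N/100}\le n^{-6}\le e^{-2d}$ by \eqref{eq:range}.
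\end{IEEEproof}

For every $v\in V_i$, whether or not it reaches Step 4, define an event $B_v$ as follows. It occurs if $U_i\setminus\{v\}$ has fewer than $N-s$ members of some community. Otherwise, it occurs if the test of $v$ against the first $N-s$ members of each community in $U_i\setminus\{v\}$, with their true labels, is wrong. Let $\mu_v=\Pr(B_v\mid\cF)$.

Condition on the unreserved colors not at $v$, and suppose that there are enough members. The test is then exactly a one-vertex test of size $N-s$. It omits $s$ vertices of each community, so it uses at least $0.009N-s\ge0.008N$ reserved pairs to each community. We apply Lemma \ref{lem:anchor}, Lemma \ref{lem:test}(c), and \eqref{eq:second} with $t=\zeta=0$ for each wrong label. This gives
\begin{align}
\E\mu_v&\le\eps_{N-s}+e^{-2d}\le\bigl(1+C\sqrt{\eta d}\bigr)\eps,\label{eq:mu1}\\
\E\mu_v^2&\le k^2\rho^{\,2(N-s)+0.004N}+e^{-2d}\le Ce^{-d-d/500}.\label{eq:mu2}
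\end{align}

Let $\Lambda$ be the set of vertices $v$ that have a wrong anchor label or have $\mu_v>1/2$. It is $\cF$-measurable. By Lemma \ref{lem:anchor} and \eqref{eq:mu2}, $\E|\Lambda|\le Cne^{-d-d/500}$. The output equals $\sigma$ if both of the following hold:
\begin{itemize}
\item Step 3 selects exactly $\Lambda$ and labels it correctly;
\item no $B_v$ with $v\notin U\cup\Lambda$ occurs.
\end{itemize}
Given $\cF$, the first event has probability at least $(e^{-2d}/k)^{|\Lambda|}(1-e^{-2d})^n$ and is independent of the second. Given $\cF$, the event $B_v$ depends only on the reserved pairs between $v$ and $U$, and on the tie-breaking at $v$. For distinct $v\notin U$ these sets of pairs are disjoint, so the events $B_v$ are conditionally independent. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$,
\[
\Pr(\text{success}\mid\cF)\ge\exp\Bigl(-3d|\Lambda|-2ne^{-2d}-\sum_{v\in V}(\mu_v+\mu_v^2)\Bigr).
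\]
By Jensen's inequality, \eqref{eq:mu1}, \eqref{eq:mu2} and \eqref{eq:eps}, the ideal version succeeds with probability at least $e^{-y}$, where $y=(1+\eta^{1/3})\lambda$. The real estimator therefore succeeds with probability at least $e^{-y}-Ce^{-cn}$. Since $y\le2kne^{-d_0}\le cn/2$, this is at least $e^{-y-1/(2n)}$. As $\eta^{1/3}\le\eps^{1/24000}$, the theorem holds in the range \eqref{eq:range}.

If $d<d_0$, then $\eps$ is bounded below by Lemma \ref{lem:test}(b). A random labeling succeeds with probability at least $k^{-n}$, which suffices after increasing $C$. If $d>3\log n$, replace each color by a blank symbol independently with probability $\theta$. This changes $\rho$ to $\theta+(1-\theta)\rho$, so we can choose $\theta$ to make $d=3\log n$. The case already proved then gives success probability at least $\exp(-2kn^{-2}-1/(2n))\ge e^{-1/n}$.
\end{IEEEproof}

\subsection{Converse Proof}

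\begin{thm}\label{thm:conv}
(a) For all $n\ge n_0(k)$ and all $P,Q$,
\[
P_c\le(2+\lambda)^C\exp\bigl(-(1-C\eps^c)\lambda\bigr).
\]
(b) For every $\lambda_0>0$ there are $c_0>0$ and $n_1$, depending only on $k$ and $\lambda_0$, such that $P_c\le1-c_0$ whenever $\lambda\ge\lambda_0$ and $n\ge n_1$.
\end{thm}

We use the following case of Finner's inequality \cite{Finner}. Suppose that each of the events $E_1,\dots,E_J$ is determined by a subset of a family of independent variables, and that no variable lies in more than two of the subsets. Then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/2}$.

We also use a \emph{tagging reduction}. Attach to each pair, independently with probability $\theta$, a tag saying whether the pair is inner. The result is a model of the same type, and $P_c$ does not decrease. As $\theta$ goes from $0$ to $1$, the value of $\lambda$ moves continuously to $0$. So when bounding $P_c$ from above, we may lower $\lambda$ to any chosen value.

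\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
If $d<d_0$, then $\eps$ is bounded below. If $d>3\log n$, then $\lambda\le1$. In both cases (a) is trivial for large $C$, so assume \eqref{eq:range}. In this proof we put
\[
\delta=e^{-d/(200k)},\qquad t^*=d/50,\qquad r=\lfloor(N-1)/2\rfloor,\qquad s=\lceil Ne^{-d/20}\rceil .
\]

We give the estimator two kinds of help. First, we reveal one uniformly chosen vertex of each community, with its label. Recovering the partition is then the same as recovering $\sigma$. Second, for each $v$ we reveal an independent vector $\xi_v\in\mathbb R^k$ with density
\[
f_a(\xi)\propto\exp\bigl(\xi_a-\|\xi\|_1/\delta\bigr),\qquad a=\sigma_v .
\]
These vectors carry little information, but they smooth out ties. We have $\log(f_a/f_b)=\xi_a-\xi_b$, and hence $\E e^{-(\xi_{v,a}-\xi_{v,b})/2}\le1$. Since $|\xi_a|\le\|\xi\|_1$, we also have
\begin{equation}\label{eq:common}
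\int\min_af_a\ge\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^k\ge1-2k\delta .
\end{equation}

Now $P_c$ is at most the probability that $\sigma$ maximizes the joint likelihood of the colors and the vectors, among balanced labelings that respect the revealed vertices. Fix $\sigma$ and the revealed vertices. Choose disjoint sets $V',V''$ of unrevealed vertices, each with $r$ vertices from every community. Let $\mathcal A'$ be the event that $\sigma$ is a maximizer among the balanced labelings that equal $\sigma$ outside $V'$. Define $\mathcal A''$ in the same way.

Let $\cF$ now be generated by the colors of the pairs lying neither inside $V'$ nor inside $V''$. Given $\cF$, the events $\mathcal A'$ and $\mathcal A''$ are independent. By the Cauchy--Schwarz inequality and symmetry,
\begin{equation}\label{eq:CS}
P_c\le\E\bigl[\Pr(\mathcal A'\mid\cF)\Pr(\mathcal A''\mid\cF)\bigr]\le\E\phi^2,\qquad\text{where }\phi=\Pr(\mathcal A'\mid\cF).
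\end{equation}
The square will compensate for the fact that $V'$ holds only half of the vertices.

For $v\in V'\cap A_a$ and $b\ne a$, let $H_{v,b}=X(v,(A_a\cup A_b)\setminus V')$. It has the law of $L_{N-r}$. The vectors $H_v$ are independent and $\cF$-measurable. Call $v$ a \emph{suspect} if $\min_bH_{v,b}\le7d/8$. This has probability at most $ke^{7d/16}\rho^{2(N-r)}\le ke^{-d/16}$. Let $\mathcal E$ be the event that there are at most $s$ suspects. By the Chernoff bound and \eqref{eq:eps},
\begin{equation}\label{eq:E}
\Pr(\mathcal E^c)\le e^{-s}\le e^{-\lambda}.
\end{equation}
On $\mathcal E$, choose an $\cF$-measurable set $T\subseteq V'$ that contains all suspects and has exactly $s$ vertices of each community. Off $\mathcal E$, let $T=\emptyset$. For $v\in T\cap A_a$ and $b\ne a$, put
\[
Z_{v,b}=X\bigl(v,(A_a\cup A_b)\cap(V'\setminus T)\bigr)+\xi_{v,a}-\xi_{v,b}.
\]
The conditional law of the vector $Z_v$ given $\cF$ depends only on $a$. For $v\in V'\setminus T$, let $Z_v$ be an independent auxiliary vector with the corresponding law. Then the $Z_v$, $v\in V'$, are independent of each other and of $\cF$. Given $\cF$, they are also independent of the colors inside $T$. Define
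\[
S_{v,b}=H_{v,b}+Z_{v,b}+\delta^2 .
\]
Without the shift $\delta^2$, this has the law of the vector of log-likelihood ratios in a one-vertex test of size $N-s$ with the extra observation $\xi_v$.

Call $v$ \emph{active} if it is a suspect and $\min_bS_{v,b}\ge-t^*/k$. An \emph{array} is a family $t=(t_{ab})_{a\ne b}$ with entries in $[-\infty,t^*]$. For $v\in V'\cap A_a$, define
\begin{align*}
F_a(t)&=\Pr(S_{v,b}<t_{ab}\text{ for some }b\ne a),\\
B_v(t)&=\{v\text{ is active and }S_{v,b}<t_{ab}\text{ for some }b\ne a\}.
\end{align*}
Let $\mu_v(t)=\Pr(B_v(t)\mid\cF)$, which is a function of $H_v$. Let $K(t)$ be the number of $v\in V'$ for which $B_v(t)$ occurs.

\begin{lem}\label{lem:local}
For every array $t$ and every $v\in V'\cap A_a$,
\[
\E\mu_v(t)\ge F_a(t)-2\delta\eps,\qquad \E\mu_v(t)^2\le\delta\eps .
\]
If $t_{ab}=y_b-y_a$ for some $y\in\mathbb R^k$, then $\sum_aF_a(t)\ge(1-3k\delta)k\eps$.
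\end{lem}

\begin{IEEEproof}
Note that $sd/N\le2de^{-d/20}$ is small. By Markov's inequality and Lemma \ref{lem:mom},
\begin{align*}
\Pr(S_{v,b}<-t^*/k)&\le e^{-t^*/(2k)}\rho^{2(N-s)}\le2e^{-d-d/(100k)},\\
\Pr(H_{v,b}>7d/8,\ S_{v,b}<t^*)&\le e^{t^*/2-7d/32}\,\E e^{-H_{v,b}/4}\,\E e^{-Z_{v,b}/2}\\
&\le2e^{d/100-7d/32-5d/16-d/2}\le2e^{-d-d/50}.
\end{align*}
By \eqref{eq:eps}, each bound is at most $\delta\eps/k$. Summing over $b$ proves the first claim. The second follows from \eqref{eq:second}, which gives
\[
\E\mu_v(t)^2\le k^2e^{t^*/2}\rho^{\,2(N-s)+(r-s)/2}\le Ce^{d/100-9d/8}\le\delta\eps .
\]

For the last claim, consider the rule that maximizes the log-likelihood of label $b$ plus $y_b$. Up to a null event, it errs under label $a$ exactly when $S_{v,b}-\delta^2<t_{ab}$ for some $b$. By Lemma \ref{lem:test}(c) and \eqref{eq:common}, its average error is at least $(1-2k\delta)\eps_{N-s}\ge(1-2k\delta)\eps$. Subtracting $\delta^2$ from $\xi_{v,a}$ maps this error event onto the event defining $F_a(t)$. It multiplies the density by at least $e^{-\delta-\delta^2}\ge1-2\delta$. Finally, $(1-2\delta)(1-2k\delta)\ge1-3k\delta$.
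\end{IEEEproof}

We next account for the known community sizes. A \emph{negative cycle} is a sequence of $l\ge2$ active vertices $v_1,\dots,v_l$, with distinct labels $a_1,\dots,a_l$, such that $\sum_iS_{v_i,a_{i+1}}<0$. Here $a_{l+1}=a_1$. Choose a maximal family of vertex-disjoint negative cycles as a function of $\cF$ and $Z=(Z_v)$, and let $J$ be its size.

\begin{lem}\label{lem:cycle}
On $\mathcal E$, we have $\Pr(\mathcal A'\mid\cF,Z)\le\delta^{kJ}$.
\end{lem}

\begin{IEEEproof}
On $\mathcal E$, all active vertices lie in $T$. Take one cycle of the family, and give each $v_i$ the label $a_{i+1}$. The new labeling is balanced, and the pairs within the cycle remain cross pairs. By \eqref{eq:lik}, the log-likelihood decreases by
\[
\sum_iS_{v_i,a_{i+1}}-l\delta^2+R,\qquad\text{where } R=\sum_iX\bigl(v_i,\,T\cap(A_{a_i}\cup A_{a_{i+1}})\setminus\{v_1,\dots,v_l\}\bigr).
\]
So $\mathcal A'$ forces $R>\delta^2$. Given $\cF$ and $Z$, the variable $R$ has the law of $L_{l(s-1)}$. By Lemma \ref{lem:mom},
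\[
\E(1-e^{-R/2})^2\le2(1-\rho^{2ks})\le2ksd/N .
\]
If $R>\delta^2$, then $1-e^{-R/2}\ge\delta^2/4$. Hence
\[
\Pr(R>\delta^2\mid\cF,Z)\le64kd\,e^{-d/20}\delta^{-4}\le\delta^{2k}.
\]
The cycles are disjoint, so each pair inside $T$ appears in the sums $R$ of at most two cycles. Finner's inequality completes the proof.
\end{IEEEproof}

\begin{lem}\label{lem:net}
There is a deterministic set $\mathcal T$ of at most $(k\lambda+2)^{k^2}$ arrays such that $\min_{t\in\mathcal T}K(t)\le kJ$ always holds, and every $t\in\mathcal T$ satisfies
\begin{equation}\label{eq:net}
\sum_aF_a(t)\ge(1-3k\delta)k\eps-k^2/n .
\end{equation}
\end{lem}

\begin{IEEEproof}
We use the usual shortest-path potentials. Delete the vertices of the $J$ cycles, of which there are at most $kJ$. In the complete directed graph on the labels, let the weight of the arc $a\to b$ be the minimum of $S_{v,b}$ over the remaining active $v\in A_a$, or $+\infty$ if there is none. By maximality, this graph has no cycle of negative weight.

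Let $y_b$ be the least weight of a path ending at $b$, the empty path included. All weights are at least $-t^*/k$, so $-t^*\le y_b\le0$. Thus $t_{ab}=y_b-y_a$ is an array. The arc $a\to b$ has weight at least $t_{ab}$, so $B_v(t)$ can occur only for deleted vertices. Hence $K(t)\le kJ$.

It remains to discretize $t$. The function $G(x)=\Pr(S_{v,b}<x)$ is continuous, tends to $0$ at $-\infty$, and does not depend on $v$ or $b$. Let $x_0=-\infty$. For each $1\le i\le\lceil k\lambda\rceil$ with $i/n\le G(t^*)$, let $x_i$ be the least solution of $G(x)=i/n$. Let $\mathcal T$ consist of the arrays with entries among the $x_i$ that satisfy \eqref{eq:net}.

Round every entry of $t$ down to this grid, and call the result $\hat t$. Then $K(\hat t)\le K(t)$. If $G(\hat t_{ab})\ge k\eps$ for some entry, then $\hat t$ satisfies \eqref{eq:net} at once. Otherwise $G(t_{ab})-G(\hat t_{ab})\le1/n$ for all entries, and \eqref{eq:net} for $\hat t$ follows from Lemma \ref{lem:local}. In both cases $\hat t\in\mathcal T$.
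\end{IEEEproof}

By Lemmas \ref{lem:cycle} and \ref{lem:net}, $\Pr(\mathcal A'\mid\cF,Z)\le\mathbf 1_{\mathcal E^c}+\sum_{t\in\mathcal T}\delta^{K(t)}$. Averaging over the independent vectors $Z_v$ gives
\begin{equation}\label{eq:phi}
\phi\le\mathbf 1_{\mathcal E^c}+\sum_{t\in\mathcal T}\ \prod_{v\in V'}\bigl(1-(1-\delta)\mu_v(t)\bigr).
\end{equation}
The factors of each product are independent, because the $H_v$ are. Using Lemma \ref{lem:local}, \eqref{eq:net} and $2kr\ge n-2k$, we get for every $t\in\mathcal T$
\begin{align*}
\E\prod_{v\in V'}\bigl(1-(1-\delta)\mu_v(t)\bigr)^2
&\le\exp\Bigl(-2(1-\delta)\sum_v\E\mu_v(t)+\sum_v\E\mu_v(t)^2\Bigr)\\
&\le\exp\bigl(-(1-C\delta)\lambda+C\bigr).
\end{align*}
Apply the triangle inequality in $L^2$ to \eqref{eq:phi}, and use \eqref{eq:CS} and \eqref{eq:E}. The result is
\[
P_c\le\Bigl(e^{-\lambda/2}+C(k\lambda+2)^{k^2}e^{-(1-C\delta)\lambda/2}\Bigr)^2 .
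\]
Since $\delta\le\eps^{1/(400k)}$, this proves (a).

For (b), the tagging reduction lets us assume $\lambda=\lambda_0$. Then \eqref{eq:range} holds for large $n$, by Lemma \ref{lem:test}(b). Lemma \ref{lem:local} with $y=0$ and a union bound give $G(0)\ge\eps/(2k)$. Take $t_{12}=t_{21}=0$ and all other entries equal to $-\infty$. The events $B_v(t)$, for $v\in V'\cap(A_1\cup A_2)$, are independent, and each has probability at least $\eps/(3k)$. If one occurs in $A_1$ and one in $A_2$, then $J\ge1$. By Lemma \ref{lem:cycle},
\[
1-P_c\ge1-\Pr(\mathcal A')\ge(1-\delta)\Bigl[\bigl(1-e^{-r\eps/(3k)}\bigr)^2-e^{-s}\Bigr].
\]
The right side is bounded away from zero, because $r\eps\to\lambda_0/(2k)$ and $s\to\infty$.
\end{IEEEproof}

Theorems \ref{thm:ach} and \ref{thm:conv} together prove \eqref{eq:main}. They have the following consequences.

\begin{cor}\label{cor:general}
For any sequence of color laws, $P_c\to1$ if and only if $\lambda\to0$, and $P_c\to0$ if and only if $\lambda\to\infty$. If $\lambda\to\infty$ and $\lambda=o(n)$, then $P_c=e^{-(1+o(1))\lambda}$.
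\end{cor}

\begin{IEEEproof}
To see that $\lambda\to\infty$ implies $P_c\to0$, lower $\lambda$ to $\min(\lambda,\sqrt n)$ by tagging and apply Theorem \ref{thm:conv}(a). The other statements follow directly from the two theorems, applied along subsequences.
\end{IEEEproof}

The first equivalence is the analogue of the criterion of \cite{MNS} for arbitrary color laws.

\begin{cor}\label{cor:explicit}
Let color $i\in\{1,\dots,m\}$ have probability $\alpha_i\log n/n$ under $P$ and $\beta_i\log n/n$ under $Q$, with no edge otherwise. Here the $\alpha_i,\beta_i$ are positive constants and $D=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2>0$. Put $\ell_i=\log(\alpha_i/\beta_i)$ and $D_2=\sum_i\sqrt{\alpha_i\beta_i}\,\ell_i^2$. Let $\chi=\frac h4\coth\frac h4$ if $\ell_1,\dots,\ell_m$ generate a lattice $h\mathbb Z$ with $h>0$, and let $\chi=1$ otherwise. Then
\begin{equation}\label{eq:lambda}
\lambda=(\kappa+o(1))\frac{n^{1-D/k}}{\sqrt{\log n}},\qquad \kappa=(k-1)\,\chi\sqrt{\frac{k}{\pi D_2}} .
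\end{equation}
Consequently $P_c\to1$ if $D\ge k$, while for $D<k$,
\[
P_c=\exp\Bigl(-(\kappa+o(1))\frac{n^{1-D/k}}{\sqrt{\log n}}\Bigr).
\]
\end{cor}

Formula \eqref{eq:lambda} is derived in Appendix B, and the rest follows from Corollary \ref{cor:general}. The case $k=2$ contains both theorems of \cite{RC}.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:rough}}

Regard $W$ as a symmetric matrix indexed by $S$, with zero diagonal. Consider the positive semidefinite matrices with unit diagonal and nonnegative entries. Among them, find a matrix $\Gamma$ that maximizes $\langle W,\Gamma\rangle$ up to an additive error of $1$. This is a semidefinite program. The matrix $\Gamma^*_{uv}=\mathbf 1\{\sigma_u=\sigma_v\}$ is feasible.

For sign vectors $x,y$, the quantity $x^{\mathsf T}(W-\E W)y$ is a sum of independent centered terms bounded by $4$. Its variance is at most $4n^2\gamma=2kng$. Apply Bernstein's inequality and a union bound over at most $4^n$ choices of $x,y$. With probability at least $1-e^{-n}$, all these quantities are at most $Cn\sqrt g$. Grothendieck's inequality says that, for every positive semidefinite matrix with unit diagonal, the absolute value of its inner product with $W-\E W$ is at most twice their maximum (see \cite{GV}).

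Off the diagonal, $\E W_{uv}=\gamma(2\Gamma^*_{uv}-1)$, and all entries of $\Gamma$ lie in $[0,1]$. Therefore $\Delta=\sum_{u,v}|\Gamma_{uv}-\Gamma^*_{uv}|$ satisfies
\[
\gamma\Delta=\langle\E W,\Gamma^*-\Gamma\rangle\le1+\langle W-\E W,\Gamma-\Gamma^*\rangle\le Cn\sqrt g .
\]
Hence $\Delta\le Cn^2/\sqrt d$.

By exhaustive search, choose $k$ rows $z_1,\dots,z_k$ of $\Gamma$ that minimize $\sum_u\min_a\|\Gamma_u-z_a\|_1$. Label each $u$ by the index $\tilde\sigma_u$ of a nearest chosen row. One candidate takes from each community the row closest to that community's row of $\Gamma^*$, and its cost is at most $2\Delta$. So
\[
\sum_u\|\Gamma^*_u-z_{\tilde\sigma_u}\|_1\le3\Delta .
\]
Call $u$ good if its term is less than $0.009N$. All but $Cn/\sqrt d$ vertices are good, so every community has a good vertex. Distinct rows of $\Gamma^*$ are at distance at least $0.018N$, so good vertices from different communities get different labels. There are only $k$ labels. Hence $\tilde\sigma$ agrees with $\sigma$ on the good vertices, up to a permutation.

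\subsection{Calculation of $\lambda$ for Corollary \ref{cor:explicit}}

Here $1-\rho=D\log n/(2n)+O(\log^2n/n^2)$, so $e^{-d}=(1+o(1))n^{-D/k}$. A missing edge has log-likelihood ratio $\ell_0=O(\log n/n)$, and
\[
\frac{|M(t)|}{\rho}=\Bigl|1+\frac{\log n}{\rho n}\sum_{i=1}^m\sqrt{\alpha_i\beta_i}\,\bigl(e^{\mathrm it(\ell_i-\ell_0)}-1\bigr)\Bigr| .
\]
Put $x=(2/k)\log n$ and $\psi(t)=\sum_i\sqrt{\alpha_i\beta_i}\,(1-\cos t\ell_i)$. Uniformly for $|t|\le\sqrt n$, we get $|M(t)|^{2N}=(1+o(1))e^{-d-x\psi(t)}$. For larger $|t|$ we use $|M|\le\rho$. Lemma \ref{lem:test}(a) then gives
\[
e^{d}\omega_N=\frac{1+o(1)}{\pi}\int_{\mathbb R}\frac{e^{-x\psi(t)}}{1+4t^2}\,dt+O(n^{-1/2}).
\]

The zero set of $\psi$ is $(2\pi/h)\mathbb Z$ in the lattice case and $\{0\}$ otherwise. At each zero, $\psi''=D_2$. By Laplace's method on a bounded interval, each zero $t_0$ in its interior contributes $(1+o(1))\sqrt{2\pi/(D_2x)}\,(1+4t_0^2)^{-1}$ to the integral.

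To control the tails, pick $i$ with $\ell_i\ne0$. The bound $\psi(t)\ge\sqrt{\alpha_i\beta_i}(1-\cos t\ell_i)$ shows that $e^{-x\psi}$ has integral $O(x^{-1/2})$ over every unit interval, uniformly. So the range $|t|>R$ contributes $O(R^{-1}x^{-1/2})$, and we may sum over all the zeros. Since $\sum_{j\in\mathbb Z}(1+(4\pi j/h)^2)^{-1}=\frac h4\coth\frac h4$, we obtain
\[
\omega_N=(1+o(1))\,\chi\sqrt{\frac{k}{\pi D_2\log n}}\;n^{-D/k}.
\]
For $k=2$ we have $\eps=\omega_N$, and \eqref{eq:lambda} follows.

For $k\ge3$, let $L,L'$ be the log-likelihood ratios of the true label against two distinct wrong labels. Then
\[
\Pr(L\le0,\ L'\le0)\le\E e^{-(L+L')/3}=\Bigl(\int p^{1/3}q^{2/3}d\nu\Bigr)^{3N}=n^{-D_3/k+o(1)},
\]
where $D_3=\sum_i(\alpha_i+2\beta_i-3\alpha_i^{1/3}\beta_i^{2/3})$. By the AM--GM inequality,
\[
D_3-D=\sum_i\bigl(\beta_i+2\sqrt{\alpha_i\beta_i}-3\alpha_i^{1/3}\beta_i^{2/3}\bigr)>0 .
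\]
The inequality is strict because $\alpha_i\ne\beta_i$ for some $i$. Bonferroni's inequality now gives $\eps=(1+o(1))(k-1)\omega_N$, which is \eqref{eq:lambda}.

\end{document}
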